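\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cs}{C^\infty_{c,\sigma}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}:}

\begin{document}

\title{The exact radius of uniform stabilization of the 3D Navier--Stokes equations in $L^q$-based Lebesgue and Besov spaces, $q>2$, by interior localized controls}
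\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the three-dimensional Navier--Stokes equations with viscosity $\nu$ in a smooth bounded domain, with no-slip walls, a smooth steady force, and a control supported in an open set at positive distance from the wall. We determine which closed balls about an equilibrium can be uniformly stabilized along regular solutions. The state spaces are $L^q$ and the Besov spaces $B^{2-2/p}_{q,p}$ with $0<2-2/p<1/q$, for $2<q<\infty$.

In $L^3$ the ball of radius $\rho$ can be uniformly stabilized if and only if $\rho<\nu\rho_*$. Here $\rho_*\in(0,\infty]$ is the least $L^3$ norm of a datum for which the unforced equations with unit viscosity blow up in $\R^3$ or in the no-slip half-space. The radius therefore depends neither on the domain, nor on the control region, nor on the equilibrium, and uniform stabilization of all $L^3$ balls is equivalent to global regularity for those two problems. We do not decide whether $\rho_*$ is finite. The same formula holds in the critical Besov spaces of the above scale. In its subcritical spaces every ball can be uniformly stabilized, and in its supercritical spaces none can.

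The positive statements use a finite dimensional feedback with one sampled switch, and rely on the global controllability theorem of Huang, Liu and Zhuo. The negative statements hold for controls of arbitrary size and dimension.
\end{abstract}

\section{Introduction}

\subsection{The controlled dynamic Navier--Stokes equations}

Let $\Omega\subset\R^3$ be a bounded connected domain with $C^\infty$ boundary $\Gamma$. Let $\omega$ be a nonempty open set with $\overline\omega\subset\Omega$, and let $m$ be its characteristic function. Given $\nu>0$ and $f\in C^\infty(\overline\Omega)$, we study
\begin{equation}\label{NS}
\begin{aligned}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi&=mu+f,&\Div y&=0&&\text{in }(0,\infty)\times\Omega,\\
y|_\Gamma&=0,&y(0)&=y_0 .
\end{aligned}
\end{equation}
A \emph{control} is any $u\in L^2_{loc}([0,\infty);L^2(\omega))$.

\medskip\noindent\textbf{Notation.} We write $\norm{\cdot}_r$ for the $L^r$ norm, $(\cdot,\cdot)$ for the $L^2$ pairing, and $L^\ell L^r$ for $L^\ell$ in time with values in $L^r$. The smooth compactly supported solenoidal fields on a domain $D$ form $\Cs(D)$, with closure $L^r_\sigma(D)$ in $L^r$. The Helmholtz projection is $P$, and $A=-P\Delta$ is the Dirichlet Stokes operator. The space $V=H^1_0\cap L^2_\sigma$ carries the norm $\norm{\nabla\cdot}_2$, and $V'$ the dual norm. Velocity fields are extended by zero outside their domain.

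\subsection{The stationary equations and the translated $z$-problem}

Fix any stationary solution $y_e\in V$ of \eqref{NS} with $u=0$. Such solutions exist and are smooth on $\overline\Omega$. We make no stability or smallness assumption on $y_e$. The difference $z=y-y_e$ solves
\begin{equation}\label{z}
z_t+\nu Az+PL_ez+P(z\cdot\nabla)z=P(mu),\qquad z(0)=z_0=y_0-y_e,
\end{equation}
where $L_ez=\Div(y_e\otimes z+z\otimes y_e)$.

\subsection{The state spaces}\label{spaces}

Let $2<q<\infty$. Throughout, $X$ is either $L^q_\sigma(\Omega)$, in which case we put $s=0$, or the Besov space used by Lasiecka, Priyasad and Triggiani \cite{LPT}:
\begin{equation}\label{besov}
\big(L^q_\sigma(\Omega),\mathcal D(A_q)\big)_{1-\frac1p,p}=B^{s}_{q,p}(\Omega)\cap L^q_\sigma(\Omega),\qquad 0<s=2-\frac2p<\frac1q .
\end{equation}
This identity holds for all $1<q<\infty$ \cite{Am}. Its right side does not contain the no-slip condition. Since $s<1/q$, extension by zero is bounded, and we use on \eqref{besov} the equivalent norm
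\[
\norm v_X=\Big(\int_{\R^3}\norm{v(\cdot+h)-v}_q^p\,\frac{dh}{|h|^{3+sp}}\Big)^{1/p}.
\]
In both cases $\norm{\cdot}_X$ makes sense for fields on $\R^3$. It is invariant under rigid motions and lower semicontinuous under weak convergence in $L^2_{loc}$. Moreover
\[
\norm{\lambda v(\lambda\,\cdot)}_X=\lambda^{\kappa}\norm v_X,\qquad \kappa=s+1-\frac3q .
\]
We call $X$ \emph{subcritical}, \emph{critical} or \emph{supercritical} according as $\kappa>0$, $\kappa=0$ or $\kappa<0$. The critical spaces are $L^3_\sigma$ and the spaces \eqref{besov} with $\frac2p+\frac3q=3$; for them $\norm v_3\le C\norm v_X$ whenever $v\in L^3(\R^3)$. A subcritical space embeds in $L^r$ for some $r>3$ with $r\ge q$.

\subsection{Main goal of the present paper}

Regular solutions are the mild solutions of Kato's class, recalled in Section \ref{aux}(b).

\begin{definition}\label{def}
The closed ball of radius $\rho>0$ about $y_e$ is \emph{uniformly stabilizable in $X$} if there are $M,\gamma>0$ with the following property. For every $z_0\in X\cap L^3_\sigma(\Omega)$ with $\norm{z_0}_X\le\rho$, some control produces a global regular solution of \eqref{z} satisfying
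\begin{equation}\label{decay}
\norm{z(t)}_X\le Me^{-\gamma t}\norm{z_0}_X,\qquad t\ge0 .
\end{equation}
\end{definition}

The condition $z_0\in L^3$ is automatic unless $X$ is supercritical.

Estimate \eqref{decay} is the conclusion of \cite[Theorem 2.5]{LPT}, for small $\rho$ and the spaces \eqref{besov} with $q>3$. Those spaces are subcritical, and they approach $L^3$ as $q\downarrow3$ and $p\downarrow1$. The authors of \cite{LPT} motivate this choice by the theory of minimal blow-up data in $L^3(\R^3)$. Our goal is to show that this analogy is an exact relation: \emph{the minimal blow-up norm is the radius of uniform stabilization}, provided that the half-space is taken into account.

\medskip\noindent\textbf{The minimal blow-up norm.} For $D=\R^3$ or a half-space, consider the free problem
\begin{equation}\label{free}
U_t+AU+P(U\cdot\nabla)U=0\quad\text{in }D,\qquad U(0)=a\in L^3_\sigma(D),
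\end{equation}
with the no-slip condition on $\partial D$. Let $T_{max}(a)$ be the life span of its regular solution. For critical $X$ put
\[
\rho_*(X)=\inf\big\{\norm a_X:\ a\in L^3_\sigma(D),\ D=\R^3\text{ or }\R^3_+,\ T_{max}(a)<\infty\big\},\qquad\inf\emptyset=\infty .
\]
Small data are global, so $\rho_*(X)>0$. We prove that a ball is uniformly stabilizable exactly when its radius is less than
\begin{equation}\label{R}
R(X)=\begin{cases}\infty,&X\text{ subcritical},\\ \nu\rho_*(X),&X\text{ critical},\\ 0,&X\text{ supercritical}.\end{cases}
\end{equation}

\subsection{Qualitative orientation and comparison with prior work}

\noindent\textbf{Stabilization.} Local stabilization by finitely many localized actuators goes back to Barbu and Triggiani \cite{BT}. See \cite{BaT} for the number of actuators, and \cite{LPT,LPT2} for the $L^q$ and Besov theory. Global controllability with no-slip walls was recently proved by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}. Huang, Huang, Liu and Zhuo \cite{HHLZ} then stabilized every ball of $V$, which is subcritical. The first line of \eqref{R} is a short step from these works. The other two lines are the contribution of this paper.

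\medskip\noindent\textbf{Minimal blow-up data.} If blow-up occurs in $\R^3$, a blow-up datum of least norm exists, in $\dot H^{1/2}$ by Rusin and \v Sver\'ak \cite{RS} and in $L^3$ by \cite{GKP,JS}. Pham \cite{Ph} studied the half-space. These works involve no control.

\medskip\noindent\textbf{Norm inflation.} Without control, inflation of supercritical norms was proved by Luo \cite{Lu} in Besov spaces with $s\ne0$, and by Chen and Xie \cite{CX} in $L^q$, $2<q<3$. We use the vortex ring mechanism of \cite{CX} and claim no novelty for it.

\medskip Two further ingredients are needed.
\begin{enumerate}
\item \emph{A uniform life span below $\nu\rho_*$} (Section \ref{life}). A ball in a critical space contains data that concentrate at arbitrarily many points and scales, also along the curved wall. We show that they all have a common interval of regular existence. We use the splitting of Seregin and \v Sver\'ak \cite{SS} and a concentration-compactness argument in the space variable only.
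\item \emph{An energy estimate independent of the control} (Section \ref{screen}). Bad behavior of free solutions does not by itself obstruct stabilization. A force in $\omega$ acts instantly throughout $\Omega$ by means of the pressure, and by \cite{HLZ} it can prevent the blow-up of any single smooth datum. We show that, as long as the state stays bounded in $L^q$, no control can alter the limiting small-scale dynamics away from $\omega$. The idea of discarding a harmonic gradient is related to Wolf's local pressure projection \cite{Wo}. To reach the wall we use the absence of a boundary condition in \eqref{besov}.
\end{enumerate}

\subsection{Some auxiliary results}\label{aux}

\noindent\textbf{(a) Stokes estimates} \cite{Gi,GS,Uk}. For $D=\Omega,\R^3,\R^3_+$, $1<r\le\ell<\infty$ and $t>0$,
\begin{equation}\label{LpLq}
\norm{e^{-tA}Pg}_\ell+t^{\frac12}\norm{\nabla e^{-tA}Pg}_\ell+t^{\frac12}\norm{e^{-tA}P\partial_jg}_\ell\le Ct^{-\frac32(\frac1r-\frac1\ell)}\norm g_r .
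\end{equation}
Real interpolation between $(r,\ell)=(2,4)$ and $(4,4)$ bounds the first term below, and \eqref{LpLq} then bounds the second:
\begin{equation}\label{st}
\int_0^\infty\big(t^{-\frac12}\norm{e^{-tA}a}_4^4+\norm{e^{-tA}a}_6^4\big)\,dt\le C\norm a_3^4 .
\end{equation}
Maximal regularity holds: for the Stokes system with zero datum and force $g\in L^\ell(0,T;L^r)$, $1<\ell,r<\infty$, the fields $v_t,\nabla^2v,\nabla\pi$ are bounded in that space by $C\norm g$, with $C$ independent of $T$. All these constants, and those of the Sobolev--Poincar\'e inequalities $\inf_c\norm{\pi-c}_{3r/(3-r)}\le C\norm{\nabla\pi}_r$ for $r<3$, are unchanged when $D$ is dilated.

\medskip\noindent\textbf{(b) Regular solutions} \cite{Ka,Gi}. For data in $L^3_\sigma$, problems \eqref{z} and \eqref{free} have a unique maximal mild solution $z\in C([0,T_{max});L^3_\sigma)\cap C((0,T_{max});L^6)$ with $t^{1/4}\norm{z(t)}_6\to0$ as $t\to0$. We call it the \emph{regular} solution. It depends continuously on the data on compact subintervals. On $\Omega$ it is \emph{strong}, that is, in $L^2H^2\cap H^1L^2$, locally for $t>0$, and up to $t=0$ if $z_0\in V$. Strong solutions depend continuously on the datum in $V$ and on the force in $L^2L^2$. There is $\eps_0>0$ such that solutions of \eqref{free} with $\norm a_3\le\eps_0$ are global and satisfy $\norm{U(t)}_\infty\le Ct^{-1/2}$.

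We often use the following consequence of \eqref{LpLq}. Let the control be zero or the feedback \eqref{F} below. If $r>3$ and $\norm{z(t_1)}_r\le K$, then $z$ exists on an interval $[t_1,t_1+\tau(K)]$, on which
\begin{equation}\label{S}
\norm{z(t)}_r\le C\norm{z(t_1)}_r,\qquad \norm{z(t)}_{C^{1/2}(\R^3)}\le C_{K,\theta}\norm{z(t_1)}_r\quad(t\ge t_1+\theta,\ \theta>0).
\end{equation}
A further bounded force adds a constant to the right sides. On $\Omega$ the $C^{1/2}$ norm dominates $\norm{\cdot}_X$, since $s<\frac12$.

\medskip\noindent\textbf{(c) Linear feedback} \cite{BT,BaT,LPT}. For each $\gamma>0$ there is a real operator of finite rank,
\begin{equation}\label{F}
Fz=\sum_k(z,p_k)u_k,\qquad u_k\in C_c^\infty(\omega),\quad p_k\in C^\infty(\overline\Omega),
\end{equation}
such that the spectrum of $\mathbb A_F=-\nu A-PL_e+PF$ lies in $\{\operatorname{Re}\lambda<-2\gamma\}$. The vectors may be taken smooth because this property survives small bounded perturbations. The spectrum is the same in every $L^r_\sigma$, since it consists of eigenvalues with smooth eigenfunctions.

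The first and third estimates in \eqref{LpLq} hold for $e^{t\mathbb A_F}$ with an extra factor $e^{-2\gamma t}$. This follows by perturbation for $t\le1$ and by analyticity for $t\ge1$. Kato's iteration with the weight $e^{\gamma t}$ therefore gives $\delta_0>0$ such that the solution of \eqref{z} with $u=Fz$ is global and satisfies
\begin{equation}\label{local}
\norm{z(t)}_3+t^{\frac14}\norm{z(t)}_6\le Ce^{-\gamma t}\norm{z_0}_3\qquad\text{whenever }\norm{z_0}_3\le\delta_0 .
\end{equation}

\noindent\textbf{(d) Global controllability.} The following is \cite[Theorem 4]{HLZ} with background field $y_e$. It is used only in Section \ref{feedback}.

\begin{thm}[Huang--Liu--Zhuo]\label{HLZ}
For every $T>0$ and $z_0\in V$ there is $u\in C_c^\infty((0,T)\times\omega)$ such that \eqref{z} has a strong solution on $[0,T]$ with $z(T)=0$.
\end{thm}

\section{Main results}

\subsection{Orientation}

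We first state a feedback theorem for the $z$-problem, valid for radii below $R(X)$. We next state an obstruction, valid for all other radii. Together they give the main result for the original $y$-problem, Theorem \ref{main}. In all statements $X$ is one of the spaces of Section \ref{spaces}, with the norm specified there.

\subsection{Finite dimensional feedback stabilization of the $z$-problem below $R(X)$}

Let $\Pi_N$ be the projection onto the first $N$ Stokes eigenfunctions of $\Omega$.

\begin{thm}\label{pos}
Let $0<\rho<R(X)$ and $\gamma>0$, and let $F$ be as in \eqref{F}. There exist
\begin{itemize}
\item a finite dimensional space $\mathcal U\subset C_c^\infty(\omega)$ containing the range of $F$,
\item signals $h_0=0$ and $h_1,\dots,h_J\in C_c^\infty((0,1);\mathcal U)$, extended by zero in time,
\item a time $T_0>0$, an integer $N$, and a map $j:\operatorname{ran}\Pi_N\to\{0,\dots,J\}$ vanishing near $0$,
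\end{itemize}
and a constant $M$, such that for all $\norm{z_0}_X\le\rho$ problem \eqref{z} with the feedback
\begin{equation}\label{law}
u(t)=Fz(t)+h_{j(\Pi_Nz(T_0))}(t-T_0)
\end{equation}
has a unique global regular solution, and this solution satisfies \eqref{decay}.
\end{thm}

Thus a linear feedback acts at all times, and one finite dimensional measurement at time $T_0$ selects a transient signal from a finite list. For small data no transient is used.

\subsection{Failure of every control at and above $R(X)$}

\begin{thm}\label{neg}
Let $0<\rho<\infty$ and $\rho\ge R(X)$. For all $M,T>0$ there is $z_0\in\Cs(\Omega)$ with $\norm{z_0}_X\le\rho$ such that, for every control $u$, the regular solution of \eqref{z} either blows up in $(0,T]$ or satisfies $\sup_{t\le T}\norm{z(t)}_X>M$.
\end{thm}

No bound is imposed on $u$, and $\omega$ may fill all of $\Omega$ except for a thin collar.

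\subsection{The radius of uniform stabilization of the original $y$-problem}

\begin{thm}\label{main}
The closed ball of radius $\rho>0$ about $y_e$ is uniformly stabilizable in $X$ if and only if $\rho<R(X)$. In that case every decay rate is achieved by a feedback \eqref{law} applied to $y-y_e$.
\end{thm}

\begin{cor}
Fix any $\Omega,\omega,\nu,f,y_e$ as above. Every ball about $y_e$ is uniformly stabilizable in $L^3_\sigma(\Omega)$ if and only if every datum in $L^3_\sigma(\R^3)$ and every datum in $L^3_\sigma(\R^3_+)$ generates a global regular solution of \eqref{free}.
\end{cor}

Both statements follow at once from Theorems \ref{pos} and \ref{neg}. In the proofs we take $\nu=1$, which is achieved by replacing $y(t)$ with $\nu^{-1}y(t/\nu)$.

\section{Uniform life span of the linear feedback dynamics below $R(X)$}\label{life}

\subsection{Energy and pressure bounds}

\begin{lemma}\label{split}
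Let $D$ be $\R^3$, a half-space, or a dilate of $\Omega$. Let $z$ be a regular solution on $[0,T)$, $T\le1$, of
\[
z_t+Az+P(z\cdot\nabla)z=Pg,\qquad z(0)=a,\qquad \norm a_3+\norm g_{L^\infty V'}+\norm g_{L^2L^2}\le K .
\]
Put $b=e^{-tA}a$ and $w=z-b$. Then
\begin{equation}\label{en}
\norm{w(t)}_2^2+\int_0^t\norm{\nabla w}_2^2\le C\int_0^t(1+\norm b_4^4)\le Ct^{1/2}.
\end{equation}
On $(\delta,T)$, $\delta>0$, the field $w$ and its pressure split as $(w^1,\pi^1)+(w^2,\pi^2)$, where $w^i_t,\nabla^2w^i,\nabla\pi^i$ are bounded in $L^{3/2}L^{9/8}$ for $i=1$ and in $L^2L^2$ for $i=2$. The bounds depend on $K$ and $\delta$, but not on the dilation.
\end{lemma}

\begin{proof}
Since $\norm z_4^4=O(t^{-1/2})$, we have $z\otimes z\in L^2L^2$ on compact subintervals of $[0,T)$. Hence $w$ has finite energy, $w(0)=0$, and
\[
\tfrac12\tfrac d{dt}\norm w_2^2+\norm{\nabla w}_2^2=((z\cdot\nabla)w,b)+(g,w)\le\tfrac12\norm{\nabla w}_2^2+C\big(1+\norm b_4^4+\norm b_6^4\norm w_2^2\big).
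\]
Gronwall's inequality, \eqref{st} and \eqref{LpLq} give \eqref{en}. By \eqref{en}, $(w\cdot\nabla)w$ is bounded in $L^{3/2}L^{9/8}$. On $(\delta/2,T)$ the other three terms of $(z\cdot\nabla)z$ are bounded in $L^2L^2$, because $b$ is bounded there in $L^6\cap L^\infty$ and $\nabla b$ in $L^3$. Cut off in time and apply maximal regularity to the two parts of the force.
\end{proof}

Call $z$ a \emph{closed loop solution} if it is the regular solution of \eqref{z} with $u=Fz$. For $t\le1$ the usual energy estimate bounds it in $L^\infty L^2\cap L^2V$ in terms of $\norm{z_0}_2$. So Lemma \ref{split} applies with $g=Fz-L_ez$.

For $\lambda\le1$, the rescaled field $\lambda z(\lambda^2t,\lambda x)$ lives on $\lambda^{-1}\Omega$, and its force is $O(\lambda^{1/2})$ in $L^\infty V'\cap L^2L^2$. The rescaling multiplies $\norm{y_e}_\infty$ by $\lambda$ and the $L^r$ operator norms of $F$ by $\lambda^2$. Hence \eqref{S} holds for the rescaled solutions uniformly in $\lambda$.

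\subsection{A compactness argument}

\begin{prop}\label{cc}
Let $X$ be critical, and assume that \eqref{free} is globally regular in $\R^3$ and in $\R^3_+$ for all data with $\norm a_X\le\rho$. Let $z_n$ be regular solutions on $[0,1)\times D_n$ whose data satisfy $\limsup\norm{a_n}_X\le\rho$. Suppose that either
\begin{enumerate}
\item[(i)] each $z_n$ solves \eqref{free} with $D_n=\R^3$ or $\R^3_+$, or
\item[(ii)] each $z_n$ is a rescaled closed loop solution on $D_n=\lambda_n^{-1}\Omega$, and $\lambda_n\to0$.
\end{enumerate}
Then a subsequence of $(z_n)$ is bounded in $L^\infty(\frac12,1;L^6)$.
\end{prop}

\begin{proof}
Write $z_n=b_n+w_n$ as in Lemma \ref{split}. The forces $g_n$ tend to $0$ in $L^2L^2$.

\step1 \emph{Local limits.} Let $x_n\in D_n$, and translate $x_n$ to the origin. Along a subsequence, $D_n$ converges to $\R^3$ or to a half-space; call the limit $D$. This means that compact subsets of $D$ eventually lie in $D_n$, and compact subsets of $\R^3\setminus\overline D$ eventually miss $D_n$. We may also assume $a_n\rightharpoonup a$ in $L^3(\R^3)$. The limit is solenoidal in $\R^3$ and vanishes off $D$, so $a\in L^3_\sigma(D)$, and $\norm a_X\le\rho$. Let $U$ be the global regular solution of \eqref{free} with datum $a$. We claim that
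\begin{equation}\label{lim}
z_n(t)\rightharpoonup U(t)\quad\text{in distributions, for every }t\in(0,1).
\end{equation}

Let $A_n$ be the Stokes operator of $D_n$, and let $\varphi\in\Cs(D)$. By uniqueness of finite energy Stokes flows in $D$, $e^{-tA_n}\varphi$ converges weakly to $e^{-tA}\varphi$. The energy identities make the convergence strong in $L^2$. The sequence is bounded in $L^{5/4}$, so it also converges in $L^{3/2}$. By duality, $b_n(t)\rightharpoonup b(t)=e^{-tA}a$. By \eqref{LpLq}, for $t>0$ this convergence is locally uniform and $\nabla b_n\rightharpoonup\nabla b$ in $L^3$.

By Lemma \ref{split} and the Aubin--Lions lemma, a subsequence of $w_n$ converges to some $w$, strongly in $L^3_{loc}((0,1)\times\R^3)$ and weakly in $L^2$ at each time. The limit belongs to $L^\infty L^2_\sigma(D)\cap L^2H^1_0(D)$ and satisfies $\norm{w(t)}_2^2\le Ct^{1/2}$. The field $Z=b+w$ is a weak solution of the free equations in $D$.

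\step2 \emph{Identification of the limit.} The global energy identity of $w_n$ includes contributions far from the origin, so we localize it. Let $\phi=\phi_0(\cdot/L)$, where $0\le\phi_0\le1$ is a cutoff equal to $1$ on $B_1$ and supported in $B_2$. Then
\begin{align*}
\frac d{dt}\int\phi|w_n|^2+2\int\phi|\nabla w_n|^2={}&2\int\phi\,\big(g_n-(z_n\cdot\nabla)b_n\big)\cdot w_n\\
&+\int\Big(|w_n|^2\Delta\phi+\big(|w_n|^2z_n+2(\pi_n^1+\pi_n^2)w_n\big)\cdot\nabla\phi\Big).
\end{align*}
Integrate over $(t_1,t_2)$ with $0<t_1<t_2<1$. After subtracting functions of time, $\pi_n^1$ is bounded in $L^{3/2}L^{9/5}$ and $\pi_n^2$ in $L^2L^6$. Also $w_n$ is bounded in $L^3L^{9/4}$, and $\norm{\nabla\phi}_3$ is independent of $L$. The second line therefore contributes at most
\[
C/L+C\norm{w_n}_{L^2((t_1,t_2)\times(B_{2L}\setminus B_L))}.
\]
Let $n\to\infty$ and then $L\to\infty$. For almost all $t_1<t_2$ we obtain
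\[
\norm{w(t_2)}_2^2+2\int_{t_1}^{t_2}\norm{\nabla w}_2^2\le\norm{w(t_1)}_2^2-2\int_{t_1}^{t_2}((Z\cdot\nabla)b,w).
\]
This is the energy inequality for the equation of $w$, and $U-b$ is a strong solution of the same equation for $t>0$. The weak--strong stability estimate gives
\[
\norm{(Z-U)(t_2)}_2^2\le\norm{(Z-U)(t_1)}_2^2\,\exp\Big(C\int_{t_1}^{t_2}\norm U_6^4\Big).
\]
As $t_1\to0$, the first factor is $O(t_1^{1/2})$ by \eqref{en}. The second is $t_1^{-o(1)}$, because $t\norm{U(t)}_6^4\to0$. Thus $Z=U$, which proves \eqref{lim}.

\step3 \emph{A common bound for all local limits.} Select successively sequences $(x_n^i)$, with $|x_n^i-x_n^k|\to\infty$ for $i\ne k$, whose limit data satisfy $\norm{a^i}_3>\eps_0$. Pass to a subsequence at each selection. Since $\sum_i\norm{a^i}_3^3\le\limsup\norm{a_n}_3^3$, the process stops after finitely many selections.

Along the final subsequence, every local limit either has $\norm a_3\le\eps_0$, or is a translate of one of these finitely many global solutions. Hence there is $\Lambda<\infty$ such that every local limit satisfies $\norm{U(t)}_\infty\le\Lambda$ for $\frac14\le t\le1$.

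\step4 \emph{Continuation.} Call $t\in[\frac14,1)$ \emph{good} if $z_n(t)$ is bounded in $C^{1/2}(\R^3)$ for large $n$. By \eqref{en} there are $t_n\in[\frac14,\frac13]$ with $\norm{z_n(t_n)}_6\le C$. We may assume that $t_n$ converges. Then \eqref{S} provides a good time smaller than $\frac12$.

Let $t$ be good, and choose $x_n$ where $|z_n(t)|$ nearly attains its supremum. By \eqref{lim} and the Arzel\`a--Ascoli theorem, $\limsup\norm{z_n(t)}_\infty\le\Lambda$. Since $\norm{w_n}_6^3\le\norm{w_n}_2\norm{w_n}_\infty^2$, it follows that $\limsup\norm{z_n(t)}_6<K$, with $K$ \emph{independent of the good time $t$}. By \eqref{S}, for large $n$ we have $\norm{z_n}_6\le CK$ on $[t,t+\tau(K)]\cap[0,1)$. Moreover $t+\tau(K)$ is good if it is less than $1$. Finitely many such steps cover $[\frac12,1)$.
\end{proof}

\begin{cor}[cf.\ \cite{GKP,JS,Ph}]\label{min}
If $X$ is critical and $\rho_*(X)<\infty$, the infimum defining $\rho_*(X)$ is attained.
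\end{cor}

\begin{proof}
Otherwise Proposition \ref{cc} applies with $\rho=\rho_*(X)$. Take blow-up data with $\norm{a_n}_X\to\rho_*(X)$, rescaled so that $T_{max}(a_n)=1$. Case (i) and \eqref{S} continue some of these solutions beyond $t=1$, a contradiction.
\end{proof}

\subsection{The uniform life span}

\begin{prop}\label{T0}
Let $0<\rho<R(X)$. There are $T_0\in(0,1]$ and $C$ such that every closed loop solution with $\norm{z_0}_X\le\rho$ exists on $[0,T_0]$ and satisfies
\[
\sup_{[0,T_0]}\norm z_X\le C\norm{z_0}_X,\qquad \sup_{[T_0/2,T_0]}\norm z_6\le C .
\]
\end{prop}

\begin{proof}
\underline{Step 1}: \emph{Subcritical spaces.} Here $X\subset L^r$ with $r>3$ and $r\ge q$. Thus \eqref{S} gives $T_0$, a bound in $L^\infty L^r$, and the $L^6$ bound. Taking $r=q$ settles the case $X=L^q_\sigma$.

\step2 \emph{Critical spaces.} We claim that, for some $T_0$, all these solutions exist on $[0,T_0]$ with
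\begin{equation}\label{kato}
t^{1/4}\norm{z(t)}_6\le C .
\end{equation}
The $L^6$ norm is unbounded near a blow-up time. So if the claim fails, there are solutions $z_n$ and times $t_n\to0$ within their life spans such that $t_n^{1/4}\norm{z_n(t_n)}_6\to\infty$. Rescaling by $\lambda_n=t_n^{1/2}$ contradicts Proposition \ref{cc}(ii).

By \eqref{en} and \eqref{kato}, $\norm w_3^2\le\norm w_2\norm w_6\le C$, so $\norm z_3\le C$. Together with \eqref{local} for small data, this settles $X=L^3_\sigma$.

Next, multiply the first inequality of \eqref{en} by $t^{-3/2}$, integrate, and use \eqref{st}. This gives $\int_0^{T_0}t^{-1/2}\norm{\nabla w}_2^2\le C$. By \eqref{kato}, $\norm w_6^4\le Ct^{-1/2}\norm{\nabla w}_2^2$. Using \eqref{st} again for $b$, we find
\begin{equation}\label{L46}
\norm z_{L^4(0,T_0;L^6)}\le C .
\end{equation}

\step3 \emph{Besov spaces.} Consider the linear problem $v_t=\mathbb A_Fv-P(z\cdot\nabla)v$, $v(0)=z_0$. For an interval $I\subset[0,T_0]$ put
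\[
N_I(v)=\norm v_{L^p(I;W^{2,q})}+\norm{v_t}_{L^p(I;L^q)}+\sup_I\norm v_X .
\]
The operator $\mathbb A_F$ is a lower order perturbation of $-A$ and has maximal regularity, as in \cite[Section 7]{LPT}. So $N_I(v)\le C\norm{v(\inf I)}_X+C\norm{(z\cdot\nabla)v}_{L^p(I;L^q)}$, with $C$ independent of $I$. In the subcritical and critical cases respectively,
\begin{align*}
\norm{(z\cdot\nabla)v}_q&\le C\norm z_r\norm v_q^{1-\theta}\norm v_{W^{2,q}}^{\theta},\qquad\theta=\tfrac12+\tfrac3{2r}<1,\\
\norm{(z\cdot\nabla)v}_q&\le C\norm z_6\norm v_{B^{3/2}_{q,1}}\le C\norm z_6\norm v_X^{p/4}\norm v_{W^{2,q}}^{1-p/4}.
\end{align*}
The $L^p(I)$ norm is thus at most $C|I|^{(1-\theta)/p}N_I(v)$ in the first case, and at most $C\norm z_{L^4(I;L^6)}N_I(v)$ in the second.

By Step 1 or by \eqref{L46}, we can divide $[0,T_0]$ into a bounded number of intervals on which these factors are small. A Neumann series on each interval gives a solution with $N_{[0,T_0]}(v)\le C\norm{z_0}_X$. By interpolation, $v\in L^\infty L^2\cap L^2V$. The linear problem has only one solution in this class, because $z$ is solenoidal and belongs to $L^\infty L^3$. Hence $v=z$.
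\end{proof}

\section{Proof of Theorem \ref{pos}: construction of the feedback}\label{feedback}

\step1 \emph{Finitely many signals.} By Proposition \ref{T0} and parabolic smoothing, the closed loop states $z(T_0)$ with $\norm{z_0}_X\le\rho$ form a bounded set in $H^2$. Let $\mathcal C$ be its closure, which is compact in $V$.

For $\xi\in\mathcal C$, Theorem \ref{HLZ} gives a control $u_\xi$ and a strong solution $z_\xi$ on $[0,1]$ joining $\xi$ to $0$. Write $u_\xi=Fz_\xi+h$. Approximate $h$ in $L^2((0,1)\times\omega)$ by a finite sum $h_\xi$ of products of elements of $C_c^\infty(0,1)$ and $C_c^\infty(\omega)$. If the approximation is close enough, continuous dependence gives a neighborhood $O_\xi$ of $\xi$ in $V$ with the following property. The solutions with data in $O_\xi$ and control $Fz+h_\xi$ exist on $[0,1]$, are uniformly bounded in $V$, and satisfy $\norm{z(1)}_3\le\delta_0$.

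Cover $\mathcal C$ by finitely many of these sets $O_1,\dots,O_J$, with signals $h_1,\dots,h_J$. Let $\mathcal U$ be spanned by their spatial profiles and the range of $F$.

\step2 \emph{Selection of the signal.} Choose $d>0$ such that every $V$-ball of radius $d$ centered in $\mathcal C$ lies in some $O_i$, and such that $\norm\xi_V\le d$ implies $\norm\xi_3\le\delta_0$. Choose $N$ with $\norm{\xi-\Pi_N\xi}_V<d/4$ on $\mathcal C$.

Put $j(\zeta)=0$ if $\norm\zeta_V\le d/4$. Otherwise let $j(\zeta)$ be the least $i$ such that $O_i$ contains the $V$-ball of radius $d/2$ about $\zeta$, or $0$ if there is no such $i$. For $\zeta=\Pi_N\xi$ with $\xi\in\mathcal C$, such an $i$ always exists, and then $\xi\in O_i$. So under the law \eqref{law} we have $\norm{z(T_1)}_3\le\delta_0$ with $T_1=T_0$ or $T_1=T_0+1$, and only $F$ acts after $T_1$.

\step3 \emph{The estimate.} By \eqref{S} and \eqref{local}, the solution is global and $\norm{z(t)}_6\le Ce^{-\gamma t}$ for $t\ge T_0/2$. By \eqref{S} and Proposition \ref{T0}, it follows that $\norm{z(t)}_X\le Ce^{-\gamma t}$ for all $t\ge0$, uniformly on the ball. This gives \eqref{decay} whenever $\norm{z_0}_X$ exceeds a fixed $\delta_1>0$.

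Choose $\delta_1$ so small that $\norm{z_0}_X\le\delta_1$ implies $\norm{z_0}_3\le\delta_0$ and $\norm{\Pi_Nz(T_0)}_V\le d/4$. For such data no transient is used. Then \eqref{decay} follows from Proposition \ref{T0} for $t\le T_0$, and from \eqref{local} and \eqref{S} for $t\ge T_0$. \qed

\section{An energy estimate away from $\omega$, independent of the control}\label{screen}

Fix an open set $\omega'$ with $\overline\omega\subset\omega'$ and $\overline{\omega'}\subset\Omega$. The set $\Omega'=\Omega\setminus\overline{\omega'}$ contains a collar of $\Gamma$.

\begin{prop}\label{scr}
Let $2<q\le3$, $\frac1r=\frac12-\frac1q$ and $T\le1$. Let $z$ be a strong solution of \eqref{z} on $[0,T]$, with datum $z_0\in\Cs(\Omega')$ and any control, such that $\norm{z(t)}_q\le M$ on $[0,T]$. Then there is $w\in L^2(0,T;V)\cap H^1(0,T;L^2_\sigma)$ with $w(0)=z_0$ and
\begin{gather}
\norm{z(t)-w(t)}_{L^r(\Omega')}\le C,\label{zw}\\
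w_t+Aw+P(z\cdot\nabla)w=G,\qquad\norm{G(t)}_{V'}\le C\big(1+\norm{w(t)}_{L^6(\omega')}\big)^{3/4}.\label{weq}
\end{gather}
The constant depends only on $M,q,\Omega,\omega,\omega'$ and $y_e$.
\end{prop}

The exponent $\frac34$ is less than $1$, so $G$ can be absorbed by the dissipation.

\begin{proof}
\underline{Step 1}: \emph{Removing the vorticity near $\omega$.} Let $\chi=\chi_0^8$, where $\chi_0\in C^\infty(\R^3;[0,1])$ vanishes near $\overline\omega$ and $\eta=1-\chi$ has compact support in $\omega'$. Then $|\nabla\chi|+|\nabla^2\chi|\le C\chi^{3/4}\mathbf 1_{\omega'}$. Put $Y(t)=\norm{\chi z(t)}_{L^6(\omega')}$. H\"older's inequality and $\norm z_2\le C$ give
\begin{equation}\label{hold}
\norm{\chi^{3/4}z}_{L^4(\omega')}+\norm{\chi^{3/8}z}_{L^{8/3}(\omega')}^2\le CY^{3/4}.
\end{equation}
Let $\cB=\curl(-\Delta)^{-1}$ be the Biot--Savart operator of $\R^3$, and define
\[
\cT v=v-\cB(\eta\curl v)\quad\text{on }\Omega .
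\]
This operator is bounded on $L^2$ and $H^2$. The field $\cT z$ is solenoidal, and $\cT z_0=z_0$. Since $\eta\curl z=\curl(\eta z)-\nabla\eta\times z$,
\[
\cT z=\chi z+\cK z,\qquad\cK z=\cB(\nabla\eta\times z)-\nabla(-\Delta)^{-1}(\nabla\eta\cdot z).
\]
The kernels of $\cB$ and $\nabla(-\Delta)^{-1}$ belong to $L^{4/3}_{loc}$ and are smooth off the origin. Hence
\begin{equation}\label{K}
\norm{\cK z}_{L^\infty(\Omega)}\le CY^{3/4},\qquad\norm{\cK z}_{C^i(\overline{\Omega'})}\le C_i\norm z_2\quad(i\ge0).
\end{equation}

\step2 \emph{Restoring the no-slip condition.} Let $E(t)$ solve the stationary homogeneous Stokes system with boundary value $\cT z|_\Gamma=\cK z|_\Gamma$, which has zero total flux. It depends linearly on $z(t)$, and $\norm E_{C^2(\overline\Omega)}\le C\norm z_2$ by \eqref{K}. In particular $E\in H^1(0,T;C^2(\overline\Omega))$ and $E(0)=0$. Define
\[
H(t)=E(t)-\int_0^te^{-(t-t')A}PE_t(t')\,dt'=(I-P)E(t)+\int_0^tAe^{-(t-t')A}PE(t')\,dt'.
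\]
By the first formula, $H$ solves the homogeneous evolutionary Stokes system, with $H(0)=0$ and $H|_\Gamma=\cT z|_\Gamma$.

The second formula contains no time derivative of $E$. The field $PE$ is bounded in $W^{1,r}\cap L^r_\sigma$. Although it need not vanish on $\Gamma$, \eqref{besov} shows that it is bounded in $(L^r_\sigma,\mathcal D(A_r))_{\theta,\infty}$ for some $\theta>0$. Therefore $\norm{Ae^{-(t-t')A}PE(t')}_r\le C(t-t')^{\theta-1}$, and $\norm{H(t)}_r\le C$.

Set
\[
w=\cT z-H=\chi z+k,\qquad k=\cK z-H .
\]
Then $w$ has the stated regularity and initial value. Since $\chi=1$ on $\Omega'$, \eqref{zw} follows from \eqref{K}. Also $\norm k_r\le C(1+Y^{3/4})$. As $r\ge6$, we get $Y\le\norm w_{L^6(\omega')}+C(1+Y^{3/4})$, and so
\begin{equation}\label{Y}
Y\le C\big(1+\norm w_{L^6(\omega')}\big).
\end{equation}

\step3 \emph{The equation for $w$.} Let $\varphi\in V$ with $\norm\varphi_V\le1$, and let $\psi=\cB\varphi$. Then $\curl\psi=\varphi$ and $\norm\psi_{H^2(\Omega)}\le C$. The field
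\[
\cT^*\varphi=\varphi-\curl(\eta\psi)=\chi\varphi-\nabla\eta\times\psi
\]
is bounded in $V$ and \emph{vanishes on $\omega$}. Testing \eqref{z} with it removes the control:
\begin{equation}\label{test}
(\cT z_t,\varphi)-(\cT\Delta z,\varphi)=\int(z\otimes z+y_e\otimes z+z\otimes y_e):\nabla\cT^*\varphi .
\end{equation}
The terms containing $y_e$ are bounded by $C\norm z_2$. Two integrations by parts give
\[
|(\Delta\cT z-\cT\Delta z,\varphi)|=|([\Delta,\eta]\curl z,\psi)|\le C\norm z_2\norm\psi_{H^2(\Omega)}\le C .
\]
Since $(H_t-\Delta H,\varphi)=0$, the left side of \eqref{test} equals $(w_t,\varphi)+(\nabla w,\nabla\varphi)+O(1)$.

The quadratic term equals $((z\cdot\nabla)\varphi,\chi z)$ plus a remainder. By \eqref{hold}, and since $\varphi,\psi,\nabla\psi$ are bounded in $L^4(\Omega)$, the remainder is at most
\[
C\int_{\omega'}\chi^{3/4}|z|^2\big(|\varphi|+|\psi|+|\nabla\psi|\big)\le CY^{3/4}.
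\]
Finally $\chi z=w-k$, where $((z\cdot\nabla)\varphi,w)=-((z\cdot\nabla)w,\varphi)$ and
\[
|((z\cdot\nabla)\varphi,k)|\le\norm z_q\norm k_r\le C(1+Y^{3/4}).
\]
Together with \eqref{Y}, this proves \eqref{weq}.
\end{proof}

\section{Proof of Theorem \ref{neg} in the critical spaces}\label{crit}

Let $\kappa=0$ and $\rho_*(X)\le\rho<\infty$, and suppose that the theorem fails. Since $X\subset L^3$, there are $M$ and $T\le1$ such that each $z_0\in\Cs(\Omega)$ with $\norm{z_0}_X\le\rho$ admits a control and a strong solution with $\norm{z(t)}_3\le M$ on $[0,T]$.

\step1 \emph{Concentrated data.} Let $D=\R^3$ or $\R^3_+$, and let $a\in\Cs(D)$ with $\norm a_X\le\rho$. If $D=\R^3$, place the origin in $\Omega'$. If $D=\R^3_+$, place it on $\Gamma$, with inner normal $e_3$. For small $\lambda$, the datum $z_0=\lambda^{-1}a(\cdot/\lambda)$ belongs to $\Cs(\Omega')$ and has $\norm{z_0}_X\le\rho$. Let $z$ be a corresponding controlled solution, and apply Proposition \ref{scr} with exponents $3$ and $r=6$.

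Test \eqref{weq} with $w$. The right side is at most $C(1+\norm{\nabla w}_2)^{7/4}$. So for each $\eps\in(0,1)$,
\begin{equation}\label{wen}
\norm{w(t)}_2^2+2(1-\eps)\int_0^t\norm{\nabla w}_2^2\le\lambda\norm a_2^2+C_\eps t .
\end{equation}
For fixed $S$ and small $\lambda$, H\"older's inequality in time then yields
\[
\int_0^{\lambda^2S}\norm G_{V'}^2\le C\int_0^{\lambda^2S}(1+\norm{\nabla w}_2)^{3/2}\le C_S\lambda^{5/4}.
\]

\step2 \emph{The control disappears in the limit.} Put $w^\lambda=\lambda w(\lambda^2t,\lambda x)$, and define $z^\lambda$ likewise. Then $w^\lambda(0)=a$, and $w^\lambda$ solves the equation in \eqref{weq} on $\lambda^{-1}\Omega$, with drift $z^\lambda$ and a force $G^\lambda$ satisfying $\int_0^S\norm{G^\lambda}_{V'}^2\le C_S\lambda^{1/4}$. By \eqref{zw}, $z^\lambda-w^\lambda=O(\lambda^{1/2})$ in $L^6$ of any fixed ball, uniformly in time. By \eqref{wen},
\[
\norm{w^\lambda(t)}_2^2+2(1-\eps)\int_0^t\norm{\nabla w^\lambda}_2^2\le\norm a_2^2+C_\eps\lambda t .
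\]

For $\varphi\in\Cs(D)$, the equation shows that the functions $(w^\lambda(t),\varphi)$ are equicontinuous. Weak $L^2(\R^3)$ limits of $w^\lambda(t)$ lie in $L^2_\sigma(D)$, so they are determined by these pairings. Hence, along a sequence $\lambda\to0$, we have $w^\lambda(t)\rightharpoonup U(t)$ for every $t\ge0$. The bound in $L^2H^1$ and Rellich's theorem give strong convergence in $L^2_{loc}([0,\infty)\times\R^3)$.

Pass to the limit in the equation and in the energy inequality, and let $\eps\to0$. Then $U$ is a Leray--Hopf solution of \eqref{free} with datum $a$, and $\norm{U(t)}_3\le M$ for all $t$. By weak--strong uniqueness, the regular solution with datum $a$ satisfies
\begin{equation}\label{UM}
\norm{U(t)}_3\le M,\qquad 0\le t<T_{max}(a).
\end{equation}

\step3 \emph{General data.} Every $a\in L^3_\sigma(D)$ with $\norm a_X\le\rho$ is a limit, in $L^3$ and in $\norm{\cdot}_X$, of fields in $\Cs(D)$ of norm at most $\rho$. To see this, cut off at radius $L$ and restore the divergence with the Bogovski\u\i\ operator of $D\cap(B_{2L}\setminus B_L)$. By scaling, the correction is $O(\norm a_{L^3(|x|>L)})$ in both norms. Then translate into $D$, mollify, and multiply by a factor close to $1$.

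By continuous dependence, \eqref{UM} holds for all such $a$. By Lemma \ref{ESS}, they all have $T_{max}(a)=\infty$. Since $\rho\ge\rho_*(X)$, this contradicts Corollary \ref{min}. \qed

\section{Proof of Theorem \ref{neg} in the supercritical spaces}\label{super}

Let $\kappa<0$, so that $2<q<3$. Fix $\rho,M>0$ and, without loss of generality, $T\le1$.

\step1 \emph{A concentrated Euler flow.} Lemma \ref{euler} gives a smooth Euler flow $U$ on $[0,S]\times\R^3$ with compactly supported vorticity, $\norm{U(0)}_X<\rho$ and $\norm{U(S)}_X>M$. Write $U=\curl\Psi$ with $\Psi=(-\Delta)^{-1}\curl U$. At infinity, $\nabla^i\Psi$ and $\nabla^i\Psi_t$ are $O(|x|^{-1-i})$.

Place the origin in $\Omega'$, and take $\phi\in C_c^\infty(\Omega')$ equal to $1$ near it. Then $U^\lambda=\curl(\phi(\lambda\,\cdot)\Psi)$ tends to $U$ in $C^1([0,S];H^3)$ as $\lambda\to0$. Set
\[
\alpha=\lambda^{\kappa-1},\qquad\tau=\lambda/\alpha,\qquad\mathcal E=\alpha^2\lambda^3,\qquad\bar z(t,x)=\alpha U^\lambda(t/\tau,x/\lambda).
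\]
This change of scale preserves $\norm{\cdot}_X$, and
\begin{equation}\label{small}
\tau/\lambda^2=\lambda^{-\kappa}\to0,\qquad\tau/\mathcal E=\lambda^{1-3\kappa}\to0 .
\end{equation}
The field $\bar z$ is supported in $\Omega'$. It satisfies $\norm{\bar z}_q\le C$ and $\norm{\nabla\bar z}_\infty\le C/\tau$ on $[0,S\tau]$, and $\norm{\bar z(0)}_X\le\rho$ for small $\lambda$. By the Euler equations and \eqref{small}, the residual $\bar g=P(\bar z_t-\Delta\bar z+(\bar z\cdot\nabla)\bar z)$ satisfies $\norm{\bar g}_2=o(\mathcal E^{1/2}/\tau)$.

\step2 \emph{Every bounded controlled solution follows it.} Suppose that, for a sequence $\lambda\to0$, the datum $z_0=\bar z(0)$ admits a controlled strong solution with $\norm{z(t)}_X\le M$ on $[0,T]$. Then $\norm z_q\le CM$. Let $w$ be given by Proposition \ref{scr}, and put $e=w-\bar z$. Then $e(0)=0$ and
\[
\tfrac12\tfrac d{dt}\norm e_2^2+\norm{\nabla e}_2^2=\langle G,e\rangle-(\bar g,e)-((e\cdot\nabla)\bar z,e)+\big(((z-w)\cdot\nabla)e,\bar z\big).
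\]
Since $w=e$ on $\omega'$, the first term on the right is at most $C(1+\norm{\nabla e}_2)^{7/4}$. By \eqref{zw}, the last is at most $C\norm{\bar z}_q\norm{\nabla e}_2$. Both are absorbed by the dissipation, up to a constant. Thus
\[
\tfrac d{dt}\norm e_2^2\le C+C\tau^{-1}\norm e_2^2+\tau\norm{\bar g}_2^2 .
\]
Gronwall's inequality and \eqref{small} give $\norm{e(S\tau)}_2^2\le C\tau+o(\mathcal E)=o(\mathcal E)$.

Write $z=\bar z+e+(z-w)$ and undo the scaling. The second term tends to $0$ in $L^2$. By \eqref{zw}, the third is $O(\lambda^{1-\kappa-3/r})$ in $L^r$ of any fixed ball. Hence $\alpha^{-1}z(S\tau,\lambda\,\cdot)\to U(S)$ in $L^2_{loc}$. Lower semicontinuity gives $\norm{U(S)}_X\le M$, a contradiction. So $z_0=\bar z(0)$ has the required property for all small $\lambda$. \qed

\begin{rmk}
Theorem \ref{neg} concerns regular solutions. If the controls are bounded in $L^\infty(0,T;V')$ uniformly on the ball, the same proofs also exclude a uniform bound in $X$ for Leray--Hopf solutions. Indeed, \eqref{zw} and \eqref{weq} then hold with $w=z$, and the energy inequality replaces the energy identity. We make no claim about weak solutions driven by unbounded controls, or about $q\le2$.
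\end{rmk}

\appendix

\section{Continuation of free solutions bounded in $L^3$}

The following form of the Escauriaza--Seregin--\v Sver\'ak theorem allows infinite energy. We derive it from the known local results.

\begin{lemma}\label{ESS}
A regular solution of \eqref{free} that is bounded in $L^3$ on $[0,T_{max})$ is global.
\end{lemma}

\begin{proof}
Consider cylinders $Q=(1-\ell^2,1)\times(B(x,\ell)\cap D)$, where $B(x,\ell)\subset D$ or $x\in\partial D$. Let $(U,\pi)$ be a solution in $Q$, smooth for $t<1$ and vanishing on $\partial D$, with $U\in L^\infty L^2\cap L^2H^1$ and $U_t,\nabla^2U,\nabla\pi\in L^{3/2}L^{9/8}$. We use two facts.
\begin{enumerate}
\item[(1)] If $U\in L^\infty L^3(Q)$, then $U$ is bounded near $(1,x)$ \cite{ESS,Se2}.
\item[(2)] If $\ell^{-2}\int_Q(|U|^3+|\pi|^{3/2})$ is below an absolute constant, then $|U|\le C/\ell$ on the concentric cylinder of radius $c\ell$, with absolute $c,C>0$ \cite{CKN,Se1,Se2}.
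\end{enumerate}
Suppose $T_{max}<\infty$, and rescale so that $T_{max}=1$. Write $U=b+w$. On $(\frac12,1)$ the Stokes flow $b$, its derivatives $b_t,\nabla b,\nabla^2b$, and its pressure gradient are bounded in $L^3$. By Lemma \ref{split}, the hypotheses above hold on all cylinders with $\ell\le\frac12$, and $\nabla\pi\in L^{3/2}(\frac12,1;L^{9/8}+L^2+L^3)$.

Normalize $\pi$ to have zero spatial mean in each cylinder. For fixed $\ell$, the integral in (2) tends to $0$ as $|x|\to\infty$, by the Sobolev--Poincar\'e inequality and dominated convergence. So near $t=1$, $U$ is bounded outside a compact subset of $\overline D$ by (2), and on that subset by (1). Hence $\norm{U(t)}_6$ stays bounded, and \eqref{S} continues $U$ beyond $t=1$.
\end{proof}

\section{Growth of the norm along smooth Euler flows}

The mechanism below, a thin vortex ring stretched by Hill's spherical vortex, is that of Chen and Xie \cite{CX}. For $s>0$ see also \cite{Lu}. We include a proof in the form needed here. We compress the ring and then reverse time, so that no information on the shape of its core is required.

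\begin{lemma}\label{euler}
Let $2<q<3$ and $\rho,M>0$. There are $S>0$ and a solution $U$ of the Euler equations, in $C^1([0,S];H^i(\R^3))$ for all $i$ and with vorticity supported in a fixed ball, such that $\norm{U(0)}_X<\rho$ and $\norm{U(S)}_X>M$.
\end{lemma}

\begin{proof}
The Euler equations are invariant under $U(t)\mapsto cU(ct+t_0)$ for $c\ne0$. So it suffices to make the ratio $\norm{U(S)}_X/\norm{U(0)}_X$ arbitrarily \emph{small}.

\step1 \emph{Axisymmetric flows.} Use cylindrical coordinates $(\varrho,\vartheta,x_3)$. For axisymmetric $\xi\ge0$, let $W[\xi]$ be the velocity with vorticity $\varrho\,\xi e_\vartheta$. Data $\xi\in C_c^\infty$ generate global smooth Euler flows \cite{UY}, along which $\xi$ is transported and $\int\varrho^2\xi$ is conserved. For $2<\ell\le\infty$,
\begin{equation}\label{BS}
\norm{W[\xi]}_\ell\le C\norm{\varrho^2\xi}_1^{\frac14}\norm\xi_1^{\frac14+\frac1\ell}\norm\xi_\infty^{\frac12-\frac1\ell},\qquad\norm{\nabla W[\xi]}_2^2\le\norm{\varrho^2\xi}_1\norm\xi_\infty .
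\end{equation}
The second bound is immediate, and the first with $\ell=\infty$ is due to Feng and \v Sver\'ak \cite{FS}. For finite $\ell$, integrate the kernel $|x-x'|^{-2}$ in the angle. With $d$ the distance in the meridional half-plane, this gives
\[
|W[\xi]|\le C\iint\frac{\varrho'}{\varrho+\varrho'}\,\frac{\varrho'\xi(\varrho',x_3')}{d}\,d\varrho'dx_3' .
\]
Now $\varrho^{1/\ell}\varrho'/(\varrho+\varrho')\le(\varrho')^{1/\ell}$. The planar Hardy--Littlewood--Sobolev inequality therefore gives $\norm{W[\xi]}_\ell\le C\norm{\varrho^{1/2}\xi}_{2\ell/(\ell+2)}$, and H\"older's inequality gives \eqref{BS}.

\step2 \emph{The data.} Hill's vortex $U_H$ corresponds to the characteristic function of a unit ball moving along the axis with speed $\frac2{15}$. It is a Lipschitz Euler flow of finite energy. In the moving frame, the velocity on the sphere is tangential with magnitude $\varrho/5$. So the particle starting at $(\varrho,x_3)=(1,0)$ has distance $1/\cosh(t/5)$ from the axis at time $t$.

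Fix $S$, put $\beta=\frac12-\frac1q$, and let $\eps\to0$. Let $\xi_1(0)$ be a radial mollification of $\mathbf 1_{B_1}$ at scale $\eps$. Let
\[
\xi_2(0)=\eps^{\beta-2}\,\zeta\big((\varrho-1)/\eps,\,x_3/\eps\big),
\]
where $\zeta\ge0$ is a fixed nonzero smooth function supported in the unit disk. Let $U$ be the Euler flow with datum $W[\xi_1(0)+\xi_2(0)]$. Transport both $\xi_i$ by $U$, and put $W_i=W[\xi_i]$. Let $\mu_t$ be the probability measure proportional to $\xi_2(t)\,dx$, and put $I(t)=\int\varrho^2d\mu_t$. By \eqref{BS},
\begin{equation}\label{W}
\norm{W_1}_\ell+\norm{\nabla W_1}_2\le C,\qquad\norm{W_2}_\ell\le C\eps^{\beta-1+\frac2\ell}I^{\frac14},\qquad\norm{\nabla W_2}_2\le C\eps^{\beta-1}I^{\frac12},
\end{equation}
with constants independent of $S$ and $\eps$.

\step3 \emph{The ring follows Hill's flow.} Since $\int\curl W_2\times W_2=0$, the self-induced velocity does not change $I$, and
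\begin{equation}\label{I}
I'(t)=2\int\varrho\,W_1\cdot e_\varrho\,d\mu_t .
\end{equation}
Thus $I\le C_S$ on $[0,S]$. Taking $\ell$ close to $2$ in \eqref{W}, we see that $\int_B|W_2|^2=o(\eps^\beta)$ on each fixed ball $B$, uniformly in time. Outside $B_2$ we have $|W_2(0)|\le C\eps^\beta|x|^{-2}$. Hence $U(0)\to U_H(0)$ in $L^2$, and $U\to U_H$ in $L^\infty(0,S;L^2)$ because $U_H$ is Lipschitz. The field $W_1$ is bounded and has locally bounded curl, so $W_1\to U_H$ locally uniformly.

Let $\phi$ be an axisymmetric test function supported off the axis. Using $\curl W_2\times W_2=\Div(W_2\otimes W_2)-\frac12\nabla|W_2|^2$, we get
\[
\int\xi_2\,W_2\cdot\nabla\phi=\int(\curl W_2\times W_2)\cdot\frac{e_\vartheta\times\nabla\phi}{\varrho}=o(\eps^\beta).
\]
Since $\int\xi_2$ is comparable to $\eps^\beta$, it follows that $\frac d{dt}\int\phi\,d\mu_t=\int U_H\cdot\nabla\phi\,d\mu_t+o(1)$.

Every limit of $\mu_t$ therefore solves the continuity equation of $U_H$ in the open meridional half-plane, with datum the point mass at $(1,0)$. The field $U_H$ is Lipschitz and its flow preserves this half-plane. So the limit is the point mass carried by that flow. The integrand of \eqref{I} grows at most linearly and the second moments are bounded, so we may pass to the limit in \eqref{I}. This gives $I(S)\to\cosh^{-2}(S/5)$. In particular $I(S)\le1$ for small $\eps$.

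\step4 \emph{Comparison of norms.} Write $\delta_hv=v(\cdot+h)-v$. Take $\ell\in(2,6)$ with $\frac1q=\frac14+\frac1{2\ell}$, so that $\norm{\delta_hv}_q^2\le2|h|\norm{\nabla v}_2\norm v_\ell$. By \eqref{W}, used with this $\ell$ and with $\ell=q$,
\[
\norm{W_2(S)}_q\le CI(S)^{\frac14}\eps^{-\beta},\qquad\norm{\delta_hW_2(S)}_q\le CI(S)^{\frac14}\eps^{-\beta}\min\{1,|h|/\eps\}^{\frac12}.
\]
As $s<\frac12$, we obtain $\norm{W_2(S)}_X\le CI(S)^{1/4}\eps^{-\beta-s}$. In the same way $\norm{W_1(t)}_X\le C$.

For $h=5\eps e_3$, the field $\delta_hW_2(0)$ has circulation of modulus at least $c\eps^\beta$ around each meridional circle about $(1,0)$ with radius between $\eps$ and $2\eps$. H\"older's inequality on this annulus gives $\norm{\delta_hW_2(0)}_q\ge c\eps^{\beta-1+2/q}=c\eps^{-\beta}$. Hence $\norm{W_2(0)}_X\ge c\eps^{-\beta-s}$, which tends to infinity. Consequently
\[
\limsup_{\eps\to0}\frac{\norm{U(S)}_X}{\norm{U(0)}_X}\le\frac{C}{\cosh^{1/2}(S/5)},
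\]
with $C$ independent of $S$. Take $S$ large and then $\eps$ small.
\end{proof}

\end{document}
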